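\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dhat}{\hat{\mathcal{D}}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\dee}{\mathrm{d}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Consistency for\\ Structurally Aware Model Selection in Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixture models are commonly fitted in order to count the subpopulations in a dataset, a task at which likelihood-based criteria fail when the component family is misspecified.
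Li and Huggins (2024) proposed a criterion that tolerates a fixed discrepancy in each component, and gave a consistency theorem for it.
We give a shorter proof.
In the limit, the data distribution and the fitted model are mixtures with the same weights, so one application of convexity rules out underfitting.
The argument needs neither the triangle inequality nor two of the original conditions on the metric, and for a jointly convex divergence it needs no metric at all.
The original proof relies on four conditions that its hypotheses do not list.
We make these explicit and show by example that the theorem is false if any one of them is dropped.
\end{abstract}

\section{Introduction}

When a mixture model is used for scientific discovery, for instance to sort flow cytometry measurements into cell types, the number of components $K_o$ is itself a quantity of interest.
It can be estimated consistently when the component family is correct \citep{James2001}.
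When the family is only approximately correct, extra components improve the fit, and the posterior on their number can diverge as the sample grows \citep{Cai2021}.

Several remedies have been proposed.
\citet{Woo2006} select the order using the Hellinger distance, and \citet{Miller2019} condition on the data being close to a sample from the model.
Both assess the mixture as a whole.
\citet{Li2024} instead compare each fitted component with the observations assigned to it, and charge only for discrepancies above a tolerance $\rho$.
Their main theorem states that the resulting criterion is consistent for $K_o$.
\citet{Li2026} extend the approach to other latent variable models.
We have not examined the appendix of that later paper, so our comparisons are with the 2024 proof.

Most of that proof is devoted to excluding $K<K_o$.
It replaces the data distribution by the empirical distribution, which leaves two mixtures with different weights to be compared.
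After two triangle inequalities, it splits off the common part of the weights, couples the remainders through a double sum, and bounds the error by the largest distance between components.

In this paper, we show that all of these steps can be omitted.
The data distribution is exactly the mixture of the limiting distributions of the labeled samples, so the comparison can be made in one line, with no reference to the sample.
We also prove the convergence of the labeled samples, which the original argument asserts without proof.
One qualification is needed.
Read literally, the printed theorem is false, because it omits four conditions on which its proof depends.
We prove it with those conditions supplied and show that none can be removed.

The two-part plan of the proof and the use of joint convexity are due to \citet{Li2024}.
Bounding a divergence between mixtures by convexity is standard \citep[e.g.,][]{Nguyen2013}.
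The reweighted data distributions that we use underlie the expectation--maximization algorithm \citep{Dempster1977}, and \citet{Ueda2000} already compared them with the fitted components to decide which component to split.

\section{Setting and Motivation}

Let $x_1,\dots,x_N$ be independent draws from a distribution $P_o$ on a separable metric space $\X$.
The component distributions $F_\phi$ $(\phi\in\Phi)$ have densities $f_\phi$ with respect to a common measure.
We take $\Phi$ to be a Borel subset of a complete separable metric space and $f_\phi(x)$ to be jointly measurable.
A parameter $\theta=(\pi,\phi_1,\dots,\phi_K)$ determines a mixture $G_\theta=\sum_k\pi_kF_{\phi_k}$ with density $g_\theta$, and assignment probabilities
\[
p_\theta(k\mid x)=\pi_kf_{\phi_k}(x)/g_\theta(x),
\]
which we set equal to $\pi_k$ where $g_\theta(x)=0$.

The procedure of \citet{Li2024} takes a discrepancy $\D(P\mid Q)\in[0,\infty]$, an estimator $\Dhat(Y\mid Q)$ computed from a finite sample $Y$, and constants $\rho,\lambda>0$ and $K_{\max}\ge K_o$.
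For each $K$ it computes an estimate $\hat\theta=\hat\theta^{(K)}$.
Given the data and $\hat\theta$, it draws independent labels $z_n\sim p_{\hat\theta}(\cdot\mid x_n)$.
Let $X_k$ be the sample of observations with label $k$, let $N_k$ be its size, and put $\hat D_k=\Dhat(X_k\mid F_{\hat\phi_k})$.
The \emph{structurally aware loss} and the selected order are
\[
\R_K=\sum_{k=1}^K N_k\max(0,\hat D_k-\rho),
\qquad
\hat K\in\argmin_{K\le K_{\max}}\,(\R_K+\lambda K),
\]
where an empty component contributes zero.
We suppress the superscript $(K)$ whenever $K$ is fixed.

To motivate our argument, suppose that $\hat\theta$ tends to a limit $\theta_\star$, with weights $\pi_\star$, components $F_{\star k}=F_{\phi_{\star k}}$, mixture $G_\star$ and assignment probabilities $p_\star$.
Under $\theta_\star$, the probability of label $k$ and the distribution of an observation given that label are
\[
w_k=\int p_\star(k\mid x)\,P_o(\dee x),
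\qquad
\tilde P_k(\dee x)=\frac{p_\star(k\mid x)\,P_o(\dee x)}{w_k}.
\]
The second is defined when $w_k>0$, and we then write $D_k=\D(\tilde P_k\mid F_{\star k})$.
Since $\sum_kp_\star(k\mid x)=1$,
\begin{equation}\label{eq:decomp}
P_o=\sum_{k:\,w_k>0}w_k\tilde P_k .
\end{equation}
This identity holds for every $K$, however poor the fit.
It allows $P_o$ to be compared with $G_\star$ term by term.

\section{Model Selection Consistency}

\subsection{The Consistency Result}

The first three assumptions are those of \citet{Li2024}, with their numbering.
We write $Y_j\rightsquigarrow P$ if the samples $Y_j$ have sizes tending to infinity and their empirical distributions $\hat P_{Y_j}$ converge in distribution to $P$.\footnote{The original takes $|Y_j|=j$, which is equivalent.
A failure of convergence persists along a subsequence of strictly increasing sizes, and the missing sizes can be filled by initial segments of a typical independent sequence from $P$.}

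\begin{assumption}\label{a:metric}
There is a metric $d$ on distributions, possibly taking the value $\infty$, for which the following hold.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item \emph{Convergence:} $Y_j\rightsquigarrow P$ implies $d(\hat P_{Y_j},P)\to0$.
\item \emph{Convexity:} $d$ is jointly convex in its two arguments.
\item \emph{Consistency:} $Y_j\rightsquigarrow P$ and $\D(P\mid Q)<\infty$ imply $\Dhat(Y_j\mid Q)\to\D(P\mid Q)$.
\item \emph{Continuity:} for each sample $Y$, $\Dhat(Y\mid F_\phi)$ is continuous in $\phi$.
\item \emph{Domination:} for some continuous non-decreasing $\psi:\mathbb{R}\to\mathbb{R}$, we have $d(P,Q)\le\psi(\D(P\mid Q))$ whenever $\D(P\mid Q)<\infty$.
\item \emph{Finiteness:} $d(F_\phi,F_{\phi'})<\infty$ for all $\phi,\phi'\in\Phi$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:fit}
For each $K$, the estimate $\hat\theta^{(K)}$ converges in probability to some $\theta_\star^{(K)}$, up to the order of the components.
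\end{assumption}

The loss does not depend on the order of the components, so we take them to be ordered so that the convergence holds.

\begin{assumption}\label{a:model}
The data distribution and the limiting fits satisfy the following.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item \emph{Subpopulations:} $P_o=\sum_{k=1}^{K_o}\pi_{ok}P_{ok}$ for some distributions $P_{ok}$ and weights $\pi_{ok}>0$.
\item \emph{Good fit at $K_o$:} for $K=K_o$, every $\tilde P_k$ is defined and $D_k<\rho$.
\item \emph{Bad fit below $K_o$:} for $K<K_o$, $d(P_o,G_\star^{(K)})>\psi(\rho)$.
\end{enumerate}
\end{assumption}

The last assumption collects the conditions that are implicit in the original proof.

\begin{assumption}\label{a:implicit}
For each $K\le K_o$ and each $k$ with $w_k>0$, the following hold.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item \emph{Matching weights:} if $K<K_o$, then $w=\pi_\star$.
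\item \emph{Continuous assignments:} $\theta\mapsto p_\theta(k\mid x)$ is continuous at $\theta_\star$ for $P_o$-almost every $x$.
\item \emph{Uniformity in Assumption~\ref{a:metric}(d):} if $Y_j\rightsquigarrow\tilde P_k$, then the maps $\phi\mapsto\Dhat(Y_j\mid F_\phi)$ into the compact space $[-\infty,\infty]$ are equicontinuous at $\phi_{\star k}$.
\item \emph{Infinite limits in Assumption~\ref{a:metric}(c):} if $Y_j\rightsquigarrow\tilde P_k$ and $D_k=\infty$, then $\Dhat(Y_j\mid F_{\star k})\to\infty$.
\end{enumerate}
\end{assumption}

Each part corresponds to a step in \citet{Li2024}.
Part (a) is the last equality in the first display of part (2) of their Appendix~B.2.
It says that $\pi_\star$ is a fixed point of the population expectation--maximization update for the weights.
Part (b) is what lets them pass from convergence of $\hat\theta$ to convergence of the assignment probabilities and labeled samples (their Section~4.1 and Appendix~B.1).
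It holds if, for $P_o$-almost every $x$, $f_\phi(x)$ is continuous in $\phi$ and $g_{\theta_\star}(x)>0$.
Part (c) is needed at the start of their part (1), where limits in the sample and the parameter are taken together.
For the plug-in estimator of a metric, it follows from the triangle inequality whenever $\phi\mapsto F_\phi$ is continuous in that metric.
Part (d) is needed at the end of their part (2), where Assumption~\ref{a:metric}(c) is applied without a check of finiteness.
It is vacuous for bounded discrepancies.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:metric}--\ref{a:implicit}, $\pr(\hat K=K_o)\to1$ as $N\to\infty$.
Assumptions~\ref{a:metric}(a,f) are not needed, and $d$ need not be symmetric or satisfy the triangle inequality.
\end{theorem}

The proof, given in Appendix~\ref{app:main}, applies convexity to \eqref{eq:decomp} to find a component with $D_k>\rho$ whenever $K<K_o$.
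The rest follows from the limits $N_k\to\infty$ and $\hat D_k\to D_k$, which we establish in Lemma~\ref{lem:limits}.

Assumption~\ref{a:implicit} is not a price paid for the shorter argument.
Its parts (b)--(d) enter only through these two limits, and the original proof uses the same limits together with the identity in part (a).
Hence, under any reading of Assumptions~\ref{a:metric}--\ref{a:model} that justifies those steps of the original proof, Appendix~\ref{app:main} proves the original theorem as stated.

Two questions remain: whether the metric $d$ is needed at all, and whether any part of Assumption~\ref{a:implicit} follows from the other hypotheses.

\subsection{Jointly Convex Divergences}

For the Kullback--Leibler divergence, \citet{Li2024} take $d$ to be the bounded Lipschitz metric and $\psi(\rho)$ of order $\rho^{1/2}$.
But this divergence is itself jointly convex \citep{vanErven2014}, and our proof never evaluates $d$ at an empirical distribution, so no auxiliary metric is required.

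\begin{proposition}\label{prop:convex}
If $\D$ is jointly convex, then Theorem~\ref{thm:main} holds with Assumptions~\ref{a:metric}(a,b,e,f) deleted and Assumption~\ref{a:model}(c) replaced by
\begin{equation}\label{eq:gap}
\D(P_o\mid G_\star^{(K)})>\rho\qquad(K<K_o).
\end{equation}
Condition \eqref{eq:gap} is implied by Assumptions~\ref{a:metric}(e) and~\ref{a:model}(c), for any choice of $d$ and $\psi$.
\end{proposition}

The required gap is thus $\rho$ itself, measured in $\D$.
\citet[Section~2.1]{Li2026} single this out as the natural gap, although their stated result for the Kullback--Leibler divergence uses a gap of $\rho^{1/2}$ in the bounded Lipschitz metric.
We do not verify the assumptions for particular estimators of this divergence.
For an estimator that is consistent only in probability, the conclusion of Lemma~\ref{lem:limits} must be checked directly, after which the proof is unchanged.

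\subsection{Dropping the Implicit Conditions}

No proof of Theorem~\ref{thm:main} can use Assumptions~\ref{a:metric}--\ref{a:model} alone if they are read literally.

\begin{proposition}\label{prop:examples}
For each part of Assumption~\ref{a:implicit}, there is an example that satisfies Assumptions~\ref{a:metric}--\ref{a:model} and the other three parts, and in which $\pr(\hat K=K_o)=0$ for all large $N$.
\end{proposition}

Part (a) can, however, be traded for a different gap condition.
The proof of Theorem~\ref{thm:main} does not need it if Assumption~\ref{a:model}(c) holds with $\sum_kw_kF_{\star k}$ in place of $G_\star$.
This is automatic when $G_\star$ minimizes $d(P_o,\cdot)$ among the model's $K$-component mixtures.

\appendix

\section{Technical Lemma}

The following lemma supplies the limits that \citet{Li2024} use without derivation.
The bound by a local supremum in its proof is a standard device \citep[cf.][Lemma~4.3]{Newey1994}.

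\begin{lemma}\label{lem:limits}
Let Assumptions~\ref{a:metric}(c), \ref{a:fit} and~\ref{a:implicit}(b--d) hold.
If $K\le K_o$ and $w_k>0$, then $N_k\to\infty$ and $\hat D_k\to D_k$ in probability.
\end{lemma}

\begin{proof}
For measurable $h$ with $|h|\le1$,
\begin{align*}
\frac1N\sum_{n}1(z_n=k)\,h(x_n)
&=\frac1N\sum_{n}p_{\hat\theta}(k\mid x_n)\,h(x_n)+o_P(1)\\
&=\frac1N\sum_{n}p_\star(k\mid x_n)\,h(x_n)+o_P(1)
=w_k\int h\,\dee\tilde P_k+o_P(1).
\end{align*}
Given the data and $\hat\theta$, the first error has mean zero and variance at most $1/N$.
For the second, let $\omega_r(x)$ be the supremum of $|p_\theta(k\mid x)-p_\star(k\mid x)|$ over $\theta$ within distance $r$ of $\theta_\star$.\footnote{This function is measurable for the completion of $P_o$, since projecting a product-measurable set along a Polish factor gives a universally measurable set \citep[Section~8.4]{Cohn2013}.}
By Assumption~\ref{a:fit}, with probability tending to one the error is at most $N^{-1}\sum_n\omega_r(x_n)$.
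The mean of this bound is $\int\omega_r\,\dee P_o$, which tends to zero with $r$ by Assumption~\ref{a:implicit}(b) and bounded convergence.
The third equality is the law of large numbers.

Taking $h=1$ gives $N_k/N\to w_k>0$, so the average of any such $h$ over $X_k$ tends to $\int h\,\dee\tilde P_k$ in probability.
On a separable metric space, convergence in distribution is equivalent to convergence of the integrals of a fixed countable set of bounded continuous functions \citep[Section~II.6]{Parthasarathy1967}.
Hence every subsequence has a further subsequence along which, almost surely, $X_k\rightsquigarrow\tilde P_k$ and $\hat\phi_k\to\phi_{\star k}$.
Along it, $\Dhat(X_k\mid F_{\star k})\to D_k$ by Assumption~\ref{a:metric}(c) or~\ref{a:implicit}(d), and so $\hat D_k\to D_k$ by Assumption~\ref{a:implicit}(c).
This proves convergence in probability.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

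We show that (1) $\pr(\R_{K_o}=0)\to1$ and (2) $\R_K\to\infty$ in probability for each $K<K_o$.
Then, with probability tending to one, $\R_K+\lambda K$ equals $\lambda K_o$ at $K=K_o$ and exceeds $\lambda K_o$ at each of the finitely many $K<K_o$.
It always exceeds $\lambda K_o$ at $K>K_o$, because $\R_K\ge0$.
So $\pr(\hat K=K_o)\to1$.

\medskip\noindent\textbf{Proof of part (1).}
For $K=K_o$, Lemma~\ref{lem:limits} and Assumption~\ref{a:model}(b) give $\hat D_k\to D_k<\rho$ for every $k$.
Thus every term of $\R_{K_o}$ vanishes with probability tending to one.

\medskip\noindent\textbf{Proof of part (2).}
Fix $K<K_o$ and let $k$ range over the components with $w_k>0$.
By \eqref{eq:decomp} and Assumption~\ref{a:implicit}(a), $P_o$ and $G_\star$ are mixtures with the same weights.
If $D_k\le\rho$ for every $k$, then Assumptions~\ref{a:metric}(b,e) give
\[
d(P_o,G_\star)
=d\Bigl(\sum_kw_k\tilde P_k,\ \sum_kw_kF_{\star k}\Bigr)
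\le\sum_kw_k\,d(\tilde P_k,F_{\star k})
\le\psi(\rho),
\]
contrary to Assumption~\ref{a:model}(c).
So $D_k>\rho$ for some $k$, and Lemma~\ref{lem:limits} gives $\R_K\ge N_k(\hat D_k-\rho)\to\infty$ in probability.
\qed

\subsection{Proof of Proposition~\ref{prop:convex}}

Take $d=\D$ and $\psi(t)=t$ in the preceding proof.
For the last claim, if $\D(P_o\mid G_\star)\le\rho$, then Assumption~\ref{a:metric}(e) gives $d(P_o,G_\star)\le\psi(\rho)$, so Assumption~\ref{a:model}(c) fails.
\qed

\subsection{Proof of Proposition~\ref{prop:examples}}

Throughout, $\rho=1/8$, $K_{\max}=3$, $\X$ is a compact subset of $[0,1]$, and $d$ is the 1-Wasserstein distance, which satisfies Assumptions~\ref{a:metric}(a,b,f).
Write $B_t=(1-t)\delta_0+t\delta_1$, so that $d(B_s,B_t)=|s-t|$.
Unless stated otherwise, $\X=\{0,1\}$, the components are $B_t$ for $t\in[0,1]$, $\D=d$, $\psi(t)=t$, and $\Dhat$ is the plug-in estimator.
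These choices satisfy Assumptions~\ref{a:metric}(c,d,e) and~\ref{a:implicit}(c,d).

All fits are non-random.
The fit for $K=K_o$ is the stated decomposition of $P_o$ unless another is given, and other unspecified fits are arbitrary constants.
In each example the limiting fit at $K_o$ is that decomposition, so $\tilde P_k=F_{\star k}$ and Assumptions~\ref{a:fit} and~\ref{a:model}(a,b) hold.
Assumptions~\ref{a:implicit}(a,b) are trivial for $K=1$, and~\ref{a:implicit}(b) holds on $\{0,1\}$ whenever $G_\star$ charges both points.

\medskip\noindent\textbf{Without part (a).}
Let $K_o=3$ and $P_o=(B_0+B_{1/2}+B_1)/3$.
Fit $B_0$ for $K=1$ and $(3B_0+B_1)/4$ for $K=2$.
Their distances from $P_o$ are $1/2$ and $1/4$, so Assumption~\ref{a:model}(c) holds.
For $K=2$ the labels separate the zeros from the ones, so $\R_2=0$ and $\hat K\ne3$.

\medskip\noindent\textbf{Without part (b).}
Let $\X=\{0,1,1/2,1/3,\dots\}$, and let $\Phi$ be the set of all distributions on $\X$ with metric $d$.
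Let $K_o=2$ and $P_o=(\delta_0+B_{1/2})/2$.
Fit $B_{1/2}$ for $K=1$, which is at distance $1/4$ from $P_o$, and $(\delta_{1/N}+B_{1/2})/2$ for $K=2$.
For $N\ge2$ every observation receives the second label, so $\R_2=\R_1$ and $\hat K\ne2$.

\medskip\noindent\textbf{Without part (c).}
Let $K_o=1$ and $P_o=B_0$.
For a sample $Y$ of size $m$ and mean $\bar y$, put
\[
\Dhat(Y\mid B_t)=|\bar y-t|+mt\,e^{1-mt}.
\]
The added term is continuous in $t$ and tends to zero for each fixed $t$, so Assumptions~\ref{a:metric}(c,d) hold.
Fit $B_{1/N}$ for $K=1$ and two copies of $B_0$ for $K=2$.
Then $\R_1>7N/8$ and $\R_2=0$, so $\hat K\ne1$ for large $N$.

\medskip\noindent\textbf{Without part (d).}
Let the only components be $B_0$ and $B_1$, with $K_o=2$ and $P_o=(B_0+B_1)/2$.
Let $\D$ be the Kullback--Leibler divergence and $\psi(t)=\{\max(t,0)/2\}^{1/2}$, so that Assumption~\ref{a:metric}(e) is Pinsker's inequality.
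Let $\Dhat(Y\mid Q)$ be zero if $Q$ is a point mass, and the plug-in estimator otherwise.
Assumption~\ref{a:metric}(c) holds because a finite divergence from a point mass is zero.
Assumptions~\ref{a:metric}(d) and~\ref{a:implicit}(c) hold because $\Phi$ is discrete.
Fit $B_0$ for $K=1$.
Its distance from $P_o$ is $1/2>\psi(\rho)=1/4$, yet $\R_1=0$, so $\hat K=1$.
\qed

\end{document}
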